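# Sparse Regularization and Robustness to Outliers: A Sharp Threshold for Gaussian Observations

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimizing the $L^1$ norm of the residual of an overdetermined system removes a certain number of arbitrary outliers. Traonmilin, Ladjal and Almansa asked whether a sparsity penalty increases this number, how sparse the signal must be, and how the penalty should be weighted. We answer these questions for uniform exact recovery with an $N\times M$ Gaussian matrix, where $M\to\infty$ and $N\ge(1+\delta)M$ for a fixed $\delta>0$. Suppose that the signal has a fraction $\sigma$ of non-zero coefficients in an orthonormal basis. If $\sigma>\rho_*=0.239\ldots$, then with high probability no weight of the $L^1$ penalty removes a single additional outlier. If $\sigma<\rho_*$, the best weight removes a number of additional outliers of order $(\rho_*-\sigma)^2\sqrt{MN}$. Just below the threshold, every best weight has order $(\rho_*-\sigma)\sqrt N$. The threshold does not depend on the redundancy $N/M$. It follows from a criterion for arbitrary signal models and Lipschitz convex regularizers, which we also apply to total variation.

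**Keywords** outliers, sparse regularization, regularization parameter, phase transition, Gaussian width

## 1 Introduction

Redundant observations protect a signal against gross errors. If the observation matrix is suitable, an $L^1$ data fit recovers the signal exactly, whatever the positions and amplitudes of a limited number of outliers (Candès and Tao 2005). This property, called forgiveness, explains the robustness of $L^1$ methods in multi-image processing.

In practice the data fit comes with a regularizer. Traonmilin et al (2015) asked whether a sparse regularizer increases forgiveness, and how strong the sparsity assumption has to be. They characterized forgiveness by a non-concentration property. For Gaussian matrices, they gave a sufficient condition and observed numerically a trade-off between the sparsity, the number of outliers and the regularization parameter.

Much is known about related problems. Studer et al (2012) give coherence conditions for uniform recovery. For one signal and one corruption, fixed independently of the matrix, convex geometry gives precise predictions (Foygel and Mackey 2014; McCoy and Tropp 2014). For adversarial outliers, Dwork et al (2007) showed that the fraction forgiven by a Gaussian matrix tends, as the redundancy grows, to
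$$\rho_*=\mathbb P\big(|G|>\sqrt{2\log 2}\,\big)=0.2390\ldots,\qquad G\sim\mathcal N(0,1).$$
Karmalkar and Price (2019) reach any smaller fraction from few observations when the signal is very sparse.

At finite redundancy, the uniform guarantees in this literature are sufficient conditions (see also Donoho 2006). They show a benefit for very sparse signals, but they do not locate the sparsity at which it disappears. The obstacle is that the number of forgiven outliers is the value of a non-convex random optimization problem of perceptron type. A variational formula for such problems, with bounded potentials and fixed redundancy, has appeared recently (OpenAI 2026). We do not use it. We compare the regularized and unregularized problems without computing the value of either.

### 1.1 Outline and contributions

Consider an $N\times M$ Gaussian matrix with $N\ge(1+\delta)M$ and $M\to\infty$, and signals with a fixed fraction $\sigma\ne\rho_*$ of non-zero coefficients in an orthonormal basis. Let $K_0$ be the number of outliers forgiven without regularization, and $K_{\rm opt}$ the number forgiven with the best weight on the $L^1$ penalty. Our main result, Theorem 3, is that with high probability
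$$K_{\rm opt}-K_0\ \asymp\ (\rho_*-\sigma)_+^2\,\sqrt{MN},$$
with constants depending only on $\delta$. The constant $\rho_*$ was known as a limit on the *outliers* at infinite redundancy. It is therefore also the exact limit on the *signal* at every redundancy.

**Section 2** describes the model. **Section 3** expresses forgiveness through one functional and relates its extreme values to the Gaussian width. **Section 4** contains the main results. We first determine the order of the width of the set of directions in which the matrix is nearly least robust (Theorem 1). We deduce that a regularizer helps or not according to its behaviour along one random direction (Theorem 2). We then obtain the law above and, near the threshold, the order of the optimal parameter. **Section 5** treats total variation with Gaussian observations, and arbitrary acquisition operators with a random sparsifying basis.

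## 2 Acquisition Model

### 2.1 Forward model

We observe $y=Au_0+e$, where $u_0\in\mathbb R^M$ and $e\in\mathbb R^N$ has at most $K$ non-zero entries. Except in Section 5.2, $A$ is Gaussian, which means that its entries are independent $\mathcal N(0,1)$. We fix $\delta>0$ and let $M\to\infty$ with any $N=N(M)\ge(1+\delta)M$.

The letters $c,C$ denote positive constants that depend at most on $\delta$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to 1. The notation $O_P$ has its usual meaning and may depend on all fixed parameters.

We write $g$ for a standard Gaussian vector, $\varphi$ and $\Phi$ for the Gaussian density and distribution function, and $\mu$ for the uniform probability on the sphere $\mathbb S^{n-1}$. The letter $U$ denotes a uniform element of $SO(n)$. The Gaussian width of a compact set $E$ is $w(E)=\mathbb E\max_{u\in E}\langle g,u\rangle$.

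### 2.2 Variational formulation

A *prior* is a deterministic pair $(\Sigma,R)$, where $\Sigma\subset\mathbb R^M$ is non-empty and $R$ is convex and $\sqrt M$-Lipschitz for the Euclidean norm. The value $\sqrt M$ is a normalization, chosen to match $R=\|\cdot\|_1$. For $\lambda\ge0$ we solve
$$\min_u\ \|Au-y\|_1+\lambda R(u).\tag{1}$$

**Definition 1 (Forgiveness.)** The matrix $A$ is $K$-forgiving with parameter $\lambda$ if $u_0$ is the unique solution of (1) for every $u_0\in\Sigma$ and every $e$ with at most $K$ non-zero entries. We call $K_\lambda$ the largest such $K\le N$, with $K_\lambda=-1$ if there is none. We set $K_{\rm opt}=\max_{\lambda\ge0}K_\lambda$.

The parameter achieving $K_{\rm opt}$ may depend on $A$.

### 2.3 Previous results

We use the following standard facts. Except for Kashin's theorem, see Ledoux (2001) and Vershynin (2018).

- *Concentration.* A centered $L$-Lipschitz function of $g$ has subgaussian norm at most $CL$. On $\mathbb S^{n-1}$, and on $SO(n)$ with the Frobenius distance, the bound is $CL/\sqrt n$.
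- *Talagrand's comparison theorem.* If $X$ is a centered process, $Z$ is a centered Gaussian process and $\|X_u-X_v\|_{\psi_2}\le\|Z_u-Z_v\|_{L^2}$ for all $u,v$, then $\mathbb E\max X\le C\,\mathbb E\max Z$.
- *Sudakov's inequality.* The maximum of $k$ centered jointly Gaussian variables at mutual $L^2$ distances at least $r$ has mean at least $cr\sqrt{\log k}$.
- *Kashin's theorem* (Kashin 1977). On a uniformly random subspace of $\mathbb R^N$ of dimension at most $N/(1+\delta)$, w.h.p. $\|x\|_1\ge c\sqrt N\|x\|_2$ for all $x$.

The singular values of $A$ lie w.h.p. in $[c\sqrt N,3\sqrt N]$. With Kashin's theorem, this gives $a=a(\delta)\in(0,1)$ such that w.h.p.
$$\|Au\|_1\ge aN\quad\text{and}\quad\|Au\|_2\le3\sqrt N\qquad\text{for all }u\in\mathbb S^{M-1}.\tag{2}$$
We fix this $a$ and put $b=36/a$.

## 3 Forgiving Matrices and Gaussian Width

### 3.1 Definitions

**Definition 2 (Concentration functional.)** For $x\in\mathbb R^n$ and real $s\in[0,n]$, let
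$$H_s(x)=\max\Big\{\sum_i(2t_i-1)|x_i|\ :\ t\in[0,1]^n,\ \sum_it_i=s\Big\},\qquad H^*(x)=H_{\rho_*n}(x).$$

For integer $s$, this is the $L^1$ mass of the $s$ largest entries minus the mass of the others. As a function of $x$, it is positively homogeneous and $\sqrt n$-Lipschitz. As a function of $s$, it is concave and non-decreasing, from $-\|x\|_1$ to $\|x\|_1$. For $x\ne0$ it has a unique zero $s=\kappa(x)\le n/2$, which is continuous in $x$. For a concatenation $(x,x')$, the definition gives
$$H_{s+s'}(x,x')\ge H_s(x)+H_{s'}(x').\tag{3}$$

**Proposition 1** *For $s\neq s'$,*
$$|H_s(x)-H_{s'}(x)|\le 2\|x\|_1\frac{|s-s'|}{\max(s,s')}.\tag{4}$$
*If $\|x\|_1\ge an$ and $\|x\|_2\le3\sqrt n$, then $\kappa(x)\ge a^2n/36$, and for every $s\in[0,n]$,*
$$H_s(x)=\vartheta\,(s-\kappa(x))\quad\text{for some }\vartheta\in[a,b].\tag{5}$$

*Proof* The function $s\mapsto H_s(x)+\|x\|_1$ is concave, non-decreasing, zero at $0$ and at most $2\|x\|_1$. This gives (4).

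At $s=\kappa(x)$, an optimal $t$ satisfies $\|x\|_1/2=\sum t_i|x_i|\le\sqrt{\kappa(x)}\,\|x\|_2$. Hence $\kappa(x)\ge\|x\|_1^2/(36n)$. By concavity, every chord with an endpoint at $\kappa(x)$ has a slope between $\|x\|_1/(n-\kappa(x))\ge a$ and $\|x\|_1/\kappa(x)\le b$. □

**Definition 3 (Descent function and margin.)** Let $R'(x;z)$ be the directional derivative of $R$. The descent function and the margin of the prior are
$$h(z)=\sup_{x\in\Sigma}\big(-R'(x;z)\big),\qquad \Delta_M=-\frac1{\sqrt M}\int h\,d\mu .$$

The function $h$ is positively homogeneous and $\sqrt M$-Lipschitz, so $|\Delta_M|\le1$. For $S$-sparse vectors and $R=\|\cdot\|_1$, we have $h=H_S$.

### 3.2 Characterization of forgiveness

The next statement is the non-concentration property of Traonmilin et al (2015), written for a general prior. For injective $A$, let $\kappa_0=\min_{u\in\mathbb S^{M-1}}\kappa(Au)$.

**Proposition 2** *If $H_K(Az)+\lambda h(z)<0$ for every unit vector $z$, then $A$ is $K$-forgiving with parameter $\lambda$. Conversely, forgiveness implies $H_K(Az)+\lambda h(z)\le0$ for every $z$. Moreover $\kappa_0-1\le K_0<\kappa_0$.*

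*Proof* Let $T$ be the support of $e$. The derivative of the objective (1) at $u_0$ along $z$ is
$$\sum_{i\notin T}|(Az)_i|-\sum_{i\in T}\operatorname{sign}(e_i)(Az)_i+\lambda R'(u_0;z).$$
Its infimum over $e$ and $u_0$ is $-H_K(Az)-\lambda h(z)$, and the first two claims follow by convexity. For $\lambda=0$, the objective is piecewise linear and the infimum is attained. Forgiveness is then equivalent to the strict inequality, that is, to $K<\kappa_0$. □

### 3.3 A random direction

For $\sigma\in[0,1]$, define $\theta\in[0,\infty]$ by $\mathbb P(|G|>\theta)=\sigma$, and let
$$m(\sigma)=\mathbb E\big[|G|\operatorname{sign}(|G|-\theta)\big]=\sqrt{2/\pi}\,\big(2e^{-\theta^2/2}-1\big).$$
If $S/n\to\sigma$, the law of large numbers gives
$$\frac{H_S(g)}n\to m(\sigma)\ \text{ in }L^1,\qquad\frac1{\sqrt n}\int H_S\,d\mu\to m(\sigma).\tag{6}$$
Since $m'(\sigma)=2\theta$, the function $m$ is increasing and concave. It vanishes at $\rho_*$, where $\theta=\theta_*=\sqrt{2\log2}$. Using the tangent at $\rho_*$ and the chord to $m(0)=-\sqrt{2/\pi}$, we get
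$$2\tau\le-m(\rho_*-\tau)\le4\tau\qquad(0\le\tau\le\rho_*).\tag{7}$$

All constants in the rest of this section are absolute.

**Proposition 3** *In dimension $n$, $\mathbb E|H^*(g)|\le C\sqrt n$. For $1\le t\le c\sqrt n$, we have $\mu(H^*\ge t)\ge e^{-Ct^2}$.*

*Proof* Fix a function $\zeta$ supported in $\{|x|>\theta_*\}$, with $|\zeta|\le1$, $\mathbb E\zeta(G)=0$ and $\gamma=\mathbb E|G|\zeta(G)>0$. For $\beta\in[0,1]$, let $Y$ have independent entries of density $(1+\beta\zeta)\varphi$.

The number $k$ of entries with $|Y_i|>\theta_*$ is binomial with parameters $n,\rho_*$. The sum $H_k(Y)=\sum|Y_i|\operatorname{sign}(|Y_i|-\theta_*)$ has independent terms of mean $\beta\gamma$ and variance at most 2. By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E|H^*(Y)-\beta\gamma n|\le C_0\sqrt n .$$
Taking $\beta=0$ proves the first claim.

Now take $\beta=(3t+4C_0)/(\gamma\sqrt n)$, which is at most 1 if $c$ is small. By Markov's inequality, $Y$ belongs with probability at least $1/2$ to
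$$\{x:\ H^*(x)\ge3t\sqrt n,\ \|x\|_2\le3\sqrt n\}.$$
The density of $Y$ with respect to the Gaussian law has second moment at most $(1+\beta^2)^n$. By Cauchy–Schwarz, this set has Gaussian measure at least $\frac14e^{-\beta^2n}\ge e^{-Ct^2}$. Its elements satisfy $H^*(x/\|x\|_2)\ge t$. □

### 3.4 Extreme values on the random image of a set

#### 3.4.1 Upper bounds

The following argument is due to Schechtman (2006).

**Proposition 4** *Let $E\subset\mathbb S^{M-1}$ be compact and let $f$ be $L$-Lipschitz on $\mathbb R^n$.*

1. *If $B$ is an $n\times M$ Gaussian matrix, then $\max_Ef(Bu)$ has mean at most $\mathbb Ef(g)+CLw(E)$ and variance at most $CL^2$.*
2. *If $n=M\ge3$, then $\max_Ef(Uu)$ has mean at most $\int f\,d\mu+CLw(E)/\sqrt M$ and variance at most $CL^2/M$.*

*Proof* For unit vectors $u,v$, the vectors $x=(u+v)/2$ and $z=(u-v)/2$ are orthogonal, so $Bx$ and $Bz$ are independent. Given $Bx$, the increment
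$$f(Bu)-f(Bv)=f(Bx+Bz)-f(Bx-Bz)$$
is an odd $2L$-Lipschitz function of $Bz$. Its subgaussian norm is therefore at most $CL\|u-v\|_2$. Likewise, given $Ux$, the vector $Uz$ is uniform on a centered sphere of radius $\|z\|_2$ and dimension at least $M-2$. This gives the bound $CL\|u-v\|_2/\sqrt M$. Talagrand's theorem bounds the means, and concentration bounds the variances. □

#### 3.4.2 Lower bounds

The sets that we need to hit are not convex, so the kinematic formula used by McCoy and Tropp (2014) does not apply. We adapt to rotations the semigroup proof by Neeman (2014) of a multidimensional form of the Gaussian inequality of Borell (1985). The function $J$ below and the identity it satisfies come from that proof. On the rotation group an error term appears, which is negligible after thinning the set.

**Proposition 5** *Let $E\subset\mathbb S^{n-1}$ be compact and let $D\subset\mathbb S^{n-1}$ be open or closed. If $w(E)^2\ge C\log(2/\mu(D))$, then*
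$$\mathbb P(UE\cap D=\emptyset)\le Ce^{-cw(E)^2}.$$

*Proof* Write $w=w(E)$. The hypothesis allows us to assume that $w$, and hence $n\ge w^2$, is large.

*Step 1: a comparison process.* Let $r=w/(2\sqrt n)$ and $d(u,v)=\min(\|u-v\|_2,\|u+v\|_2)$. Take a maximal subset $F_0\subset E$ that is $r$-separated for $d$. Then
$$\mathbb E\max_{F_0}|\langle g,u\rangle|\ge w-r\sqrt n=w/2 .$$
Set $F=F_0$ if $|F_0|\le e^{n/24}$. Otherwise let $F$ consist of $\lceil e^{n/24}\rceil$ points of $F_0$.

For $u\ne v$ in $F$, write $p=\langle u,v\rangle$, so that $|p|<1$. Define
$$q_{uv}=(1-\eta)\frac{3+p^2}4,\qquad q_{uu}=1 .$$
This matrix is positive definite for $\eta\in(0,1)$. Since $(3+p^2)/4\ge(1+|p|)/2$ and $1-p^2\ge d(u,v)^2/2$, we can choose $\eta$ so small that for all $u\ne v$,
$$q_{uv}\ge|p|+\frac{1-|p|}3,\qquad 1-q_{uv}\ge\frac{d(u,v)^2}8.\tag{8}$$
Let $(Z_u)_{u\in F}$ be centered Gaussian with covariance $q$. Then
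$$\mathbb E\max_FZ_u\ge cw.\tag{9}$$
In the first case for $F$, this is Talagrand's theorem applied to $|\langle g,u\rangle|-\sqrt{2/\pi}$, whose increments have subgaussian norm at most $Cd(u,v)$. In the second case it is Sudakov's inequality.

*Step 2: its distribution function.* The function $J(x)=\mathbb P(Z_u\le x_u\ \forall u\in F)$ is smooth, and
$$\partial_uJ(x)=\varphi(x_u)\,\mathbb P\big(Z_v-q_{uv}Z_u\le x_v-q_{uv}x_u\ \ \forall v\ne u\big).$$
The last factor does not change when $x$ moves in the direction $(q_{uv})_{v\in F}$. Therefore
$$\sum_vq_{uv}\,\partial_{uv}J=-x_u\,\partial_uJ.\tag{10}$$
For $u\ne v$, $\partial_{uv}J$ is the joint density of $(Z_u,Z_v)$ times a conditional probability. By (8),
$$0\le\partial_{uv}J\le2\varphi(x_u)/r.\tag{11}$$

*Step 3: heat flow.* Let $f:\mathbb S^{n-1}\to(0,1)$ be smooth and let $\mathcal L$ be the spherical Laplacian. Put $f_t=e^{t\mathcal L}f$ and $\xi_t=\Phi^{-1}(f_t)$. Then $\partial_t\xi_t=\mathcal L\xi_t-\xi_t\|\nabla\xi_t\|_2^2$. Set
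$$Y_u=\xi_t(Uu),\qquad\alpha_u=(\nabla\xi_t)(Uu),\qquad Q(t)=\mathbb E\,J\big((Y_u)_{u\in F}\big).$$
Let $X_{ij}$ be the derivative on $SO(n)$ along left multiplication by rotations of the coordinate plane $(i,j)$. We have $\sum_{i<j}X_{ij}^2Y_u=(\mathcal L\xi_t)(Uu)$ and
$$\Gamma_{uv}:=\sum_{i<j}X_{ij}Y_u\,X_{ij}Y_v=\langle u,v\rangle\langle\alpha_u,\alpha_v\rangle-\langle\alpha_u,Uv\rangle\langle\alpha_v,Uu\rangle .$$
In particular $\Gamma_{uu}=\|\alpha_u\|_2^2$. We integrate by parts on $SO(n)$ and use (10). The diagonal terms cancel, leaving
$$Q'(t)=\sum_{u\ne v}\mathbb E\Big[\partial_{uv}J\cdot\big(q_{uv}\|\alpha_u\|_2^2-\Gamma_{uv}\big)\Big].$$

Fix $u\ne v$. Let $\beta_{uv}$ be the length of the projection of $\alpha_u$ on the plane spanned by $Uu$ and $Uv$. Let $\alpha_u^\perp,\alpha_v^\perp$ be the components orthogonal to this plane. Since $\alpha_u\perp Uu$ and $\alpha_v\perp Uv$, we get $\Gamma_{uv}=p\langle\alpha_u^\perp,\alpha_v^\perp\rangle\pm\beta_{uv}\beta_{vu}$. Hence
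$$\Gamma_{uv}\le\frac{|p|}2\big(\|\alpha_u\|_2^2+\|\alpha_v\|_2^2\big)+\frac{1-|p|}2\big(\beta_{uv}^2+\beta_{vu}^2\big).$$
The weights $\partial_{uv}J$ are symmetric and non-negative. With (8) and (11), we obtain
$$Q'(t)\ge-\frac2r\sum_{u\ne v}\mathbb E\Big[\varphi(Y_u)\|\alpha_u\|_2^2\;\mathbf 1\{\beta_{uv}^2>\|\alpha_u\|_2^2/3\}\Big].$$

Given $Uu$, the quantities $Y_u$ and $\alpha_u$ are fixed, while the tangent direction from $Uu$ towards $Uv$ is uniform. The indicator therefore has conditional mean at most $2e^{-(n-1)/6}$, by the usual bound on spherical caps. Moreover
$$\int\varphi(\xi_t)\|\nabla\xi_t\|_2^2\,d\mu=-\int\xi_t\,\mathcal Lf_t\,d\mu=\frac d{dt}\int\varphi(\xi_t)\,d\mu ,$$
and the integral of this quantity over $t\ge0$ is at most 1. Since $f_t\to\int f\,d\mu$ uniformly, $|F|^2\le4e^{n/12}$ and $1/r\le2\sqrt n$, we conclude that
$$Q(0)\le\mathbb P\Big(\max_FZ_u\le\Phi^{-1}\big(\textstyle\int f\,d\mu\big)\Big)+C\sqrt n\,e^{-n/12}.$$

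*Step 4: conclusion.* The function $J\circ\Phi^{-1}$ is a joint distribution function of uniform variables, so it is 1-Lipschitz in each variable on $[0,1]^F$. Let $f$ tend to $1-\mathbf 1_D$ in $L^1(\mu)$. Then $Q(0)\to\mathbb P(UF\cap D=\emptyset)$. By the hypothesis and (9),
$$\Phi^{-1}(1-\mu(D))\le\sqrt{2\log(1/\mu(D))}\le\tfrac12\,\mathbb E\max_FZ_u .$$
Gaussian concentration of $\max_FZ_u$ and the inequality $w^2\le n$ finish the proof. □

**Proposition 6** *Let $B$ be an $n\times M$ Gaussian matrix and let $E\subset\mathbb S^{M-1}$ be compact. Then*
$$\max_{u\in E}H^*(Bu)\ge c\sqrt n\,w(E)$$
*with probability tending to 1 as $\min(n,w(E))\to\infty$, uniformly in $M$ and $E$.*

*Proof* Write $w=w(E)$ and let $c_1>0$ be a small constant.

Suppose first that $w\le c_1\sqrt n$. Proposition 4, applied to $\pm\|\cdot\|_2$, gives $\sqrt n/2\le\|Bu\|_2\le2\sqrt n$ on $E$ w.h.p. The width $w(BE)$ is a $\sqrt n$-Lipschitz function of $B$, with mean $w\,\mathbb E\|g\|_2$ where $g\in\mathbb R^n$. It is thus at least $\sqrt n\,w/2$ w.h.p.

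Let $E'=\{Bu/\|Bu\|_2:u\in E\}$. On these events,
$$\sqrt n\,w/2\le w(BE)\le2\sqrt n\;\mathbb E_g\big(\max_{x\in E'}\langle g,x\rangle\big)_+\le2\sqrt n\,(w(E')+1),$$
so $w(E')\ge w/5$. By Propositions 3 and 5, for a small constant $c_2$ and an independent rotation $U$, the set $UE'$ meets $\{H^*\ge c_2w\}$ w.h.p. Hence $\max_EH^*(UBu)\ge c_2\sqrt n\,w/2$, and $UB$ has the law of $B$.

Suppose next that $c_1\sqrt n<w\le5\sqrt n$. Adding a unit vector to a non-empty subset of the sphere increases its width by less than 1. So $E$ has a finite subset of width in $[c_1\sqrt n-1,c_1\sqrt n]$, and the first case applies to it.

Suppose finally that $w>5\sqrt n$. Let $T$ index the first $\lfloor\rho_*n\rfloor$ rows, and choose $u\in E$ maximizing $\sum_{i\in T}(Bu)_i$. The maximum is $\sqrt{|T|}\,(w+O_P(1))$, which exceeds $0.4\sqrt n\,w$ w.h.p. The other rows are independent of $u$, so $\sum_{i\notin T}|(Bu)_i|\le n$ w.h.p. Thus $H^*(Bu)\ge0.2\sqrt n\,w$. □

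## 4 The case of Gaussian matrices

### 4.1 The nearly worst directions

Let $\Lambda=\rho_*N-\kappa_0$. Propositions 3, 4 and 6, with $E=\mathbb S^{M-1}$, show that $\max_uH^*(Au)$ has order $\sqrt{MN}$. By (2) and (5), w.h.p.
$$c\sqrt{MN}\le\Lambda\le C\sqrt{MN}.\tag{12}$$
Let $u^*$ be a unit vector with $\kappa(Au^*)=\kappa_0$, and define
$$\mathcal E(u)=\frac{\kappa(Au)-\kappa_0}{\sqrt{MN}},\qquad V_\varepsilon=\{u\in\mathbb S^{M-1}:\ \mathcal E(u)\le\varepsilon\}.$$
To forgive $\varepsilon\sqrt{MN}$ more outliers, a regularizer has to rule out all the directions in $V_\varepsilon$. The next theorem measures this set.

**Theorem 1** *For every fixed $\varepsilon\in(0,1]$, w.h.p.*
$$c\sqrt{\varepsilon M}\le w(V_\varepsilon)\le C\sqrt{\varepsilon M},$$
*where $c,C$ depend only on $\delta$.*

We append new observations, in the spirit of the cavity method (Talagrand 2011), and compute their effect in two ways. Since they are independent of $A$, their effect is governed by $w(V_\varepsilon)$. Since they are exchangeable with the old observations, it is also proportional to their number.

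*Proof* Fix $\eta\in(0,1]$. Let $n=\lceil\eta N\rceil$ and $p=n/(N+n)$, so that $\eta/2\le p\le\min(2\eta,1/2)$ for large $M$. Draw an $(N+n)\times M$ Gaussian matrix $\tilde A$, and choose a unit vector $\tilde u$ minimizing $\kappa(\tilde Au)$. Call the minimum $\tilde\kappa$, and let $\tilde\Lambda=\rho_*(N+n)-\tilde\kappa$.

Then split the rows of $\tilde A$ uniformly at random into a matrix $A$ with $N$ rows and a matrix $B$ with $n$ rows. These are independent Gaussian matrices. W.h.p., (2) and (12) hold for $A$ and, with $N+n$ in place of $N$, for $\tilde A$. In particular $\tilde\Lambda$ has order $\sqrt{MN}$.

*Step 1: exchangeability.* Let $x=\tilde A\tilde u$, and let $s$ be either $\tilde\kappa$ or $\rho_*(N+n)$. In both cases $s\ge cN$. Let $I$ index the rows of $A$ or those of $B$, and let $\pi=|I|/(N+n)$. We claim that
$$H_{\pi s}(x_I)\ge\pi H_s(x)-O_P(\sqrt N).\tag{13}$$
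Condition on $\tilde A$ and take $t$ optimal for $H_s(x)$. The sums
$$s_I=\sum_{i\in I}t_i\qquad\text{and}\qquad\sum_{i\in I}(2t_i-1)|x_i|$$
have means $\pi s$ and $\pi H_s(x)$. Their variances are $O(N)$, since $\|x\|_2^2\le18N$. The second sum is at most $H_{s_I}(x_I)$. By (4), replacing $s_I$ by $\pi s$ costs $O_P(\sqrt N)$. This proves (13).

We apply (13) to $A$ with $s=\tilde\kappa$, and to $B$ with $s=\rho_*(N+n)$. With (5), this gives
$$\kappa(A\tilde u)-\kappa_0\le\Lambda-(1-p)\tilde\Lambda+O_P(\sqrt N),\tag{14}$$
$$H^*(B\tilde u)\ge ap\tilde\Lambda-O_P(\sqrt N).\tag{15}$$

*Step 2: superadditivity.* Let $u$ be any unit vector and let $s=\kappa(Au)+\rho_*n$. By (3), $H^*(Bu)\le H_s(\tilde Au)$. By (5) and $\kappa(\tilde Au)\ge\tilde\kappa$, there is $\vartheta\in[a,b]$ such that
$$H^*(Bu)\le\vartheta\,\big(\kappa(Au)-\kappa_0+\tilde\Lambda-\Lambda\big).\tag{16}$$

*Step 3: upper bound.* Take $\eta=\varepsilon$. The left side of (14) is non-negative, so $\tilde\Lambda-\Lambda\le p\tilde\Lambda+O_P(\sqrt N)$. By (16), w.h.p.
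$$\max_{V_\varepsilon}H^*(Bu)\le C\varepsilon\sqrt{MN}.$$
Now apply Proposition 6 conditionally on $A$. W.h.p., either $w(V_\varepsilon)\le\sqrt{\varepsilon M}$, or this maximum is at least $c\sqrt{\varepsilon N}\,w(V_\varepsilon)$. In both cases $w(V_\varepsilon)\le C\sqrt{\varepsilon M}$.

*Step 4: lower bound.* The vector $Bu^*$ is standard Gaussian, so $H^*(Bu^*)=O_P(\sqrt N)$ by Proposition 3. Inequality (16) at $u^*$ gives $\Lambda\le\tilde\Lambda+O_P(\sqrt N)$. Substituting in (14), we find that $\mathcal E(\tilde u)\le C_1\eta$ w.h.p., with $C_1\ge1$ independent of $\eta$.

Take $\eta=\varepsilon/C_1$, so that $\tilde u\in V_\varepsilon$. We use (15), and then Proposition 4 conditionally on $A$. W.h.p.,
$$c\eta\sqrt{MN}\le\max_{V_\varepsilon}H^*(Bu)\le C\sqrt{\eta N}\,w(V_\varepsilon)+O_P(\sqrt N).$$
Hence $w(V_\varepsilon)\ge c\sqrt{\varepsilon M}$. □

### 4.2 Forgiveness with a general prior

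**Theorem 2** *Let $A$ be Gaussian, with $N\ge(1+\delta)M$ and $M\to\infty$. Consider any sequence of priors in the sense of Section 2.2, with descent functions $h$ and margins $\Delta_M$. The following hold, with constants depending only on $\delta$.*

1. *If $\limsup\Delta_M<0$, then $K_{\rm opt}=K_0$ w.h.p.*
2. *Suppose that $\Delta_M\ge\Delta$ for a fixed $\Delta>0$ and all large $M$. For every fixed $\ell\in(0,c\Delta]$, the choice $\lambda=\ell\sqrt N$ gives w.h.p.*
$$K_\lambda\ge K_0+c\,\ell\Delta\sqrt{MN}.$$
3. *Suppose that $\mu(h>0)\ge e^{-\nu M}$ for a fixed $\nu>0$ and all large $M$. Then w.h.p.*
$$K_{\rm opt}\le K_0+C\nu\sqrt{MN}.$$

*Proof* We take $AU^{\mathsf T}$ as the observation matrix, with $U$ independent of $A$. It has the law of $A$ and the same value of $\kappa_0$. With $z=Uu$, the quantity in Proposition 2 becomes $H_K(Au)+\lambda h(Uu)$. We work on the event (2).

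Suppose that $K_\lambda\ge0$. By Proposition 2 and (5), for each unit vector $u$ there is $\vartheta\in[a,b]$ such that
$$K_\lambda\le\kappa(Au)-\lambda\,h(Uu)/\vartheta.\tag{17}$$

1\. The vector $Uu^*$ is uniform on the sphere, so
$$h(Uu^*)=-\Delta_M\sqrt M+O_P(1).\tag{18}$$
This is positive w.h.p. Then (17) gives $K_\lambda<\kappa_0\le K_0+1$ for all $\lambda>0$ simultaneously.

2\. For fixed $\varepsilon\in(0,1]$, Theorem 1 and Proposition 4, applied conditionally on $A$, give w.h.p.
$$\max_{V_\varepsilon}h(Uu)\le(-\Delta+C\sqrt\varepsilon)\sqrt M .$$
Use this for $\varepsilon=1,\frac12,\dots,2^{-j}$, where $j$ is fixed and $C2^{-j/2}\le\Delta/2$. Outside $V_1$, use $h(Uu)\le\sqrt M$. We obtain a constant $C_2\ge1$ such that w.h.p.
$$\frac{h(Uu)}{\sqrt M}\le-\frac\Delta2+C_2\sqrt{\mathcal E(u)}\qquad\text{for all }u\in\mathbb S^{M-1}.\tag{19}$$

Let $\ell\le a\Delta/C_2^2$, $\gamma=\ell\Delta/(8b)$ and $K=\lfloor\kappa_0+\gamma\sqrt{MN}\rfloor$, which is at most $N$. By (5) and (19), every unit vector $u$ satisfies
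$$\frac{H_K(Au)+\lambda h(Uu)}{\sqrt{MN}}\le b\gamma-a\,\mathcal E(u)-\frac{\ell\Delta}2+C_2\ell\sqrt{\mathcal E(u)}\le b\gamma-\frac{\ell\Delta}2+\frac{C_2^2\ell^2}{4a}<0 .$$
Proposition 2 gives $K_\lambda\ge K\ge K_0+\gamma\sqrt{MN}-1$.

3\. Let $\varepsilon=C_3\nu$ with $C_3$ large, and suppose first that $\varepsilon\le1$. By the lower bound of Theorem 1, Proposition 5 applies w.h.p. to $E=V_\varepsilon$ and $D=\{h>0\}$. So w.h.p. some $u\in V_\varepsilon$ has $h(Uu)>0$. By (17), $K_{\rm opt}\le\kappa_0+\varepsilon\sqrt{MN}$.

If $\varepsilon>1$, fix a unit vector $z$ with $h(z)>0$ and take $u=U^{\mathsf T}z$. Then $Au$ is standard Gaussian, so $\kappa(Au)=\rho_*N+O_P(\sqrt N)$ by Proposition 3 and (5). By (12) and (17), w.h.p.
$$K_{\rm opt}\le K_0+C\sqrt{MN}.\tag{20}$$
This suffices because $\nu>1/C_3$. □

Note that (20) only requires $h$ to take a positive value.

### 4.3 Sparse priors and the choice of $\lambda$

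**Theorem 3 (Sharp threshold and optimal gain.)** *Let $A$ be Gaussian, with $N\ge(1+\delta)M$ and $M\to\infty$. Let $\Psi$ be a deterministic orthogonal matrix, $R(u)=\|\Psi u\|_1$, and $\Sigma$ the set of $u$ such that $\Psi u$ has at most $S$ non-zero entries. Suppose that $S\ge1$ and $S/M\to\sigma$, and put $\tau=\rho_*-\sigma$. There are positive constants $c,c',C,\tau_0$, depending only on $\delta$, such that the following hold w.h.p.*

1. *If $\tau<0$, then $K_{\rm opt}=K_0$.*
2. *If $\tau>0$, then*
$$c\,\tau^2\sqrt{MN}\le K_{\rm opt}-K_0\le C\,\tau^2\sqrt{MN},$$
*and the lower bound is achieved by $\lambda=c'\tau\sqrt N$.*
3. *If $0<\tau\le\tau_0$, every $\lambda$ with $K_\lambda=K_{\rm opt}$ satisfies $c\,\tau\sqrt N\le\lambda\le C\,\tau\sqrt N$.*

*Proof* By rotation invariance we may take $\Psi=I$. Then $h=H_S$, and $\Delta_M\to-m(\sigma)$ by (6). If $\tau<0$, this limit is negative and Theorem 2 gives the first claim. If $\tau>0$, the limit lies in $[2\tau,4\tau]$ by (7). Theorem 2 with $\Delta=\tau$ gives the lower bound in the second claim.

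For the upper bound, (4) shows that $H_S\ge H^*-9\tau\sqrt M$ on the sphere for large $M$, because $2/\rho_*<9$. If $\tau\le\tau_0$ and $\tau_0$ is small, Proposition 3 with $t=10\tau\sqrt M$ gives
$$\mu\big(H_S\ge\tau\sqrt M\big)\ge e^{-C\tau^2M}.\tag{21}$$
The third part of Theorem 2 then applies with $\nu=C\tau^2$. If $\tau>\tau_0$, we use (20), which holds because $H_S$ is positive on coordinate vectors.

Finally, let $0<\tau\le\tau_0$ and let $\lambda$ be optimal. By (18), $h(Uu^*)\ge-5\tau\sqrt M$ w.h.p. So (17) gives
$$c\tau^2\sqrt{MN}\le K_\lambda-K_0\le1+5\lambda\tau\sqrt M/a,$$
which is the lower bound on $\lambda$. Next, decrease $\tau_0$ if necessary. By Theorem 1, Proposition 5 and (21), w.h.p. some $u\in V_{C\tau^2}$ has $h(Uu)\ge\tau\sqrt M$. For this $u$, (17) gives
$$\kappa_0\le K_\lambda\le\kappa_0+C\tau^2\sqrt{MN}-\lambda\tau\sqrt M/b,$$
which is the upper bound on $\lambda$. □

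*Remark 1* When $N/M$ is bounded, the gain is a positive fraction of all the observations for every $\sigma<\rho_*$. At $\sigma=\rho_*$ it is $o(\sqrt{MN})$ in probability, because $K_{\rm opt}$ is non-increasing in $S$.

*Remark 2* Traonmilin et al (2015) also define an ideal non-convex program, which minimizes $\|Au-y\|_1$ over $S$-sparse vectors. It forgives $K$ outliers whenever $\kappa(Az)>K$ for all non-zero $2S$-sparse $z$. The proof of (19) applies unchanged when $h$ is $-\sqrt M$ times the distance to the $2S$-sparse vectors. For $\sigma<1/2$, the margin of this function has a positive limit. Then (19) bounds $\mathcal E(u)$ away from zero wherever $Uu$ is $2S$-sparse. The ideal program therefore gains at least $c(\sigma,\delta)\sqrt{MN}$ outliers. For $\rho_*<\sigma<1/2$, sparsity is thus useful information that the $L^1$ penalty cannot exploit.

## 5 Application to image processing

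### 5.1 Total variation

We keep Gaussian observations and take for $\Psi$ a discrete gradient with $N'$ rows. In 1D, $(\Psi u)_1=u_1$ and $(\Psi u)_i=u_i-u_{i-1}$, so $N'=M$. In 2D, $\Psi$ lists the horizontal and vertical differences of a square image with $M$ pixels, so $N'\sim2M$. Let $\Sigma$ be the set of $u$ such that $\Psi u$ has at most $S$ non-zero entries, and let $R(u)=\frac14\|\Psi u\|_1$.

**Proposition 7** *Let $A$ be Gaussian with $N\ge(1+\delta)M$, and suppose that $S/N'\to\sigma$. If $\sigma<\rho_*$, then in 1D and in 2D, w.h.p.*
$$K_{\rm opt}\ge K_0+c(\rho_*-\sigma)^2\sqrt{MN}.$$
*In 1D, if $\sigma>\rho_*$, then $K_{\rm opt}=K_0$ w.h.p.*

*Proof* Since $\|\Psi\|_{\rm op}\le\sqrt8$ and $N'\le2M$, the function $R$ is $\sqrt M$-Lipschitz. We have $h(z)\le\frac14H_S(\Psi z)$, with equality in 1D, where $\Psi$ is invertible.

With at most one exception, the entries of $\Psi g$ have law $\mathcal N(0,2)$. Each is independent of all but a bounded number of the others. The law of large numbers gives $H_S(\Psi g)/N'\to\sqrt2\,m(\sigma)$ in probability. We conclude with (7) and Theorem 2. □

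No separation between outliers and jumps is assumed here. This contrasts with the local operators of Traonmilin et al (2015), for which the benefit of total variation depends on such a separation.

### 5.2 Arbitrary acquisition operators

Now let $A$ be any deterministic matrix with $M$ columns, for instance a multi-image denoising or super-resolution operator. Let $\mathcal T$ be any family of outlier supports. The directions that violate non-concentration form the set
$$V=\{u\in\mathbb S^{M-1}:\ \|(Au)_T\|_1\ge\|(Au)_{T^c}\|_1\ \text{for some }T\in\mathcal T\}.$$
We suppose that $V\ne\emptyset$, so that the unregularized method fails. Let $\omega_-$ and $\omega_+$ be the lower and upper limits of $w(V)/\sqrt M$ as $M\to\infty$.

We take $R(u)=\|\Psi u\|_1$, where $\Psi$ is a uniformly random rotation, as in the incoherence model of McCoy and Tropp (2014). Besides (1), we consider the program that is told the value of the regularizer:
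$$\min_u\|Au-y\|_1\quad\text{s.t.}\quad\|\Psi u\|_1\le\|\Psi u_0\|_1.\tag{22}$$
A program *succeeds* if $u_0$ is its unique solution whenever $\Psi u_0$ is $S$-sparse and $e$ is supported in a member of $\mathcal T$.

**Proposition 8** *In this setting, let $S/M\to\sigma$. There are absolute constants $c,C$ such that:*

1. *if $\sigma<\rho_*-C\omega_+$, then (22) succeeds w.h.p.;*
2. *if $\sigma>\rho_*-c\,\omega_-$, then w.h.p. (22) fails, and (1) fails for every $\lambda\ge0$.*

*Proof* 1. By Proposition 4, (6) and (7), w.h.p. $H_S(\Psi u)<0$ on $V$. If $u_0+z$ is feasible and $z\ne0$, the triangle inequality gives $H_S(\Psi z)\ge0$. Hence $z/\|z\|_2\notin V$, and so $\|Az-e\|_1>\|e\|_1$.

2\. We claim that w.h.p. some $u\in V$ has $H_S(\Psi u)>0$. If $\sigma>\rho_*$, any fixed $u\in V$ will do, by (6). Otherwise $\omega_->0$. Since $H_S$ is non-decreasing in $S$, (21) with $\tau=c\,\omega_-$ gives $\mu(H_S>0)\ge e^{-Cc^2\omega_-^2M}$. For small $c$, Proposition 5 proves the claim.

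Let $T\in\mathcal T$ witness $u\in V$, and let $L$ index the $S$ largest entries of $\Psi u$ in absolute value. Take $e=(Au)_T$ and $\Psi u_0=-(\Psi u)_L$. Then $u_0+u$ fits the data at least as well as $u_0$, and it has a smaller value of $R$. □

*Remark 3* In multi-image denoising, $A$ is a stack of identity matrices. Suppose that outliers may touch any $pM$ pixels, possibly in every image, with $p$ small and fixed. Then $V$ contains the $\lfloor pM\rfloor$-sparse unit vectors and is contained in $\{\|u\|_1\le2\sqrt{pM}\}$. Hence $\omega_\pm\asymp\sqrt{p\log(2/p)}$ (Plan and Vershynin 2013). In a random basis, the sparsity tolerated by (22) is therefore $\rho_*-\Theta\big(\sqrt{p\log(2/p)}\big)$.

## 6 Conclusion

For overdetermined Gaussian observations in high dimension, an $L^1$ penalty in an orthonormal basis improves uniform robustness when fewer than 23.9% of the coefficients are non-zero. Above this threshold it does not. The gain is quadratic in the distance to the threshold, and near the threshold the optimal parameter is linear in it. Both laws come from the square-root growth of the width of the nearly worst directions.

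The threshold is exact, but the gain and the parameter are determined only up to constants. For 2D total variation we have only a sufficient condition. For structured operators, our results require a random sparsifying basis, so they do not cover super-resolution with total variation.
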